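# An Approximate Characterization of Higher-Order and DARA Efficient Frontiers by Mixed-Integer Linear Constraints, with Sharp Bounds on the Number of Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed order $n\ge2$ of stochastic dominance, and for decreasing absolute risk aversion (DARA), we construct a polynomial-size system of mixed-integer linear constraints that accepts all efficient portfolios and only portfolios that are efficient up to a fee $\varepsilon$. Returns are scaled to $[0,1]$, every state has probability at least $1/S$, $\varepsilon$ is small, and $1/\varepsilon\le S\le\exp(\varepsilon^{-9/10})$. Whatever the number of assets, the system has $O\big((\log S)^{1-1/(2n-2)}\varepsilon^{-1/(2n-2)}\big)$ binary variables at order $n$ and $O\big((\varepsilon^{-1}\log S)^{1/4}\big)$ under DARA. In the worst case, both counts are optimal up to constant factors among all mixed-integer convex formulations. They also give the exponent of an algorithm for approximate linear optimization over the frontier, whose order is optimal under the Gap Exponential Time Hypothesis.

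*Keywords:* stochastic dominance; efficient frontier; mixed-integer programming; computational complexity

## 1. Introduction

Stochastic dominance can now say a great deal about a single portfolio. Post (2003) and Kuosmanen (2004) test whether a given portfolio is efficient under second-order stochastic dominance (SSD), and Dentcheva and Ruszczyński (2006) optimize over the portfolios that dominate a benchmark. Post and Kopa (2013) and Fang and Post (2017) carry the tests to higher orders, and Post et al. (2015) carry them to DARA. Describing the whole efficient set, as Levy (1992) asked, is harder, since that set need not be convex (Dybvig and Ross 1982).

The closest work to ours is Longarela (2016). He describes the SSD-efficient set exactly by mixed-integer linear constraints, using more than $S^2$ binary variables for $S$ states. He closes by asking for similar descriptions that exclude unreasonable preferences. He doubts that higher orders can be reached, because their efficiency conditions become nonlinear once the weights vary, and he points to the DARA approach as an alternative.

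This paper answers both questions up to an arbitrarily small fee $\varepsilon$ and determines the cost of doing so. Under the assumptions stated in the abstract, the number of integer variables that is sufficient (Theorem 6) and, in the worst case, necessary (Theorem 9) has the order of

$$
\Phi=\begin{cases}(\log S)^{1-\frac1{2n-2}}\;\varepsilon^{-\frac1{2n-2}}&\text{at order } n\ge2,\\[2pt] (\log S)^{1/4}\,\varepsilon^{-1/4}&\text{under DARA.}\end{cases}\tag{1}
$$

Thus, as $\varepsilon\to0$, higher orders need *fewer* binary variables than SSD does. A linear objective can be optimized over the frontier, up to the fee, in time $2^{O(\Phi)}$ times a polynomial. Under the Gap Exponential Time Hypothesis, $2^{o(\Phi)}$ is impossible (Theorem 10).

Our binary variables encode an investor instead of a ranking of the states. Enumerating utility functions and solving a linear program for each is already the method of Arvanitis et al. (2019) for SSD spanning. However, uniform approximation of normalized $n$th-order utilities takes about $\varepsilon^{-1/n}$ bits (Bronshtein 1976, Gao 2008). It also fails to control a fee, since marginal utility may be tiny where the portfolio pays. We obtain the exponent $1/(2n-2)$ because the loss from an error in marginal utility is quadratic, once the error is measured against local risk aversion.

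We borrow the adaptive approximation scheme of Birman and Solomjak (1967), the simulation of circuits by linear constraints (Valiant 1982), and the midpoint argument of Lubin et al. (2022). The improving trade in our lower bound is in the spirit of Dybvig (1988).

## 2. A Characterization of Approximate Efficiency

There are $N$ assets and finitely many states. State $s$ has probability $p_s\ge1/S$ and return vector $x_s\in\mathbb R^N$. This covers any sample of at most $S$ observations. Portfolios belong to a nonempty polytope $W=\{w:Aw\le b\}$. Write $R_s(w)=x_s^Tw$, and assume that returns are scaled so that $0\le R_s(w)\le1$ on $W$.

For $n\ge2$ put $d=n-1$. Let $U_n$ be the set of concave functions $u:\mathbb R\to\mathbb R$ whose marginal utility (right derivative) has the form

$$m(z)=a_0+\int(\tau-z)_+^{d-1}\,d\nu(\tau).\tag{2}$$

Here $a_0\ge0$, $\nu$ is a nonnegative measure, and $y_+^0$ is the indicator of $y>0$. The class $U_2$ consists of all nondecreasing concave functions. By Williamson's (1956) representation, the smooth members of $U_n$ are those with $(-1)^{k+1}u^{(k)}\ge0$ for $k=1,\dots,n$.

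The DARA class $U_D$ consists of the functions with $u'=e^\psi$, where $\psi:\mathbb R\to\mathbb R$ is convex and nonincreasing. Fix one of these classes and call it $U$. Implied constants may depend on $U$, and $\asymp$ denotes equality up to constant factors.

**Definition 1.** A portfolio $w\in W$ is *efficient* if some $u\in U$ has supergradients $q_s$ at the points $R_s(w)$ such that
$$\mathbb E[q]=1,\qquad \mathbb E[qR(w')]\le\mathbb E[qR(w)]\quad\text{for all }w'\in W.$$
It is *$\varepsilon$-efficient* if some strictly increasing $v\in U$ satisfies
$$\mathbb E\,v(R(w))\ge\mathbb E\,v(R(w')-\varepsilon)\quad\text{for all }w'\in W.$$

The first notion includes every optimal portfolio of every strictly increasing $u\in U$. For $U_2$ it is the first-order condition used by Longarela (2016). The second says that some investor would not gain by paying $\varepsilon$ to move to another portfolio. It is an analogue of $\varepsilon$-efficiency in vector optimization (Loridan 1984), and it needs no normalization of utility.

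An *$\varepsilon$-formulation* is a system of convex constraints on $w$ and on auxiliary real and integer variables. It must be solvable for every efficient $w$, and solvable only for $\varepsilon$-efficient $w$. Throughout, $S$ is an integer and

$$0<\varepsilon\le\varepsilon_0,\qquad 1/\varepsilon\le S\le\exp(\varepsilon^{-9/10}),\tag{3}$$

where $\varepsilon_0$ is a small constant depending on $U$.

We begin with a constructive form of the Birman–Solomjak bound.

**Lemma 2.** *Fix $r\ge2$. Let $f:[0,1]\to\mathbb R$ be an $(r-1)$-fold primitive of a monotone function, with $|f^{(k)}|\le1$ for $0\le k<r$. For any $\delta>0$, there is a string of $O(1+\delta^{-1/r})$ bits from which one can compute, in polynomial time, a rational piecewise polynomial that is uniformly within $\delta$ of $f$.*

*Proof.* For a dyadic interval $J$, let $o(J)$ be the oscillation of $f^{(r-1)}$ on its interior. On $J$, a Taylor polynomial of degree less than $r$ is within $|J|^{r-1}o(J)$ of $f$.

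Obtain the partition $\mathcal P_k$ by bisecting until this bound is at most $2^{-rk}$ on every interval. Oscillations on disjoint intervals sum to at most 2. Hence at most $\min\{2^i,\,2^{1+rk-i(r-1)}\}$ intervals of length $2^{-i}$ are bisected. Summing over $i$ shows that the bisection tree has $O(2^k)$ nodes, so it takes $O(2^k)$ bits. Also, $\mathcal P_k$ refines $\mathcal P_{k-1}$.

Starting from $f_{-1}=0$, we construct piecewise polynomials $f_k$ on $\mathcal P_k$ with $|f-f_k|\le2^{1-rk}$. On $J\in\mathcal P_k$, the Taylor polynomial differs from $f_{k-1}$ by $O(2^{-rk})$. After $J$ is rescaled to $[0,1]$, the coefficients of this difference are therefore $O(2^{-rk})$. Round them to multiples of $2^{-rk}/r$ and add the result to $f_{k-1}$. This defines $f_k$ using $O(1)$ bits per interval. Stop at the first $k\ge0$ with $2^{1-rk}\le\delta$. ∎

Let $T\asymp1/\varepsilon$ be an integer, to be fixed in Theorem 6, and put
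$$\gamma=1/T,\qquad z_j=j\gamma\quad(-T\le j\le T),\qquad L=S+1,\qquad \ell=\lceil\log(2LT)\rceil .$$
By (3), $\ell\asymp\log S$ and $\ell=O(T^{9/10})$.

For $U_D$, call a marginal utility *regular* if it is at least $\gamma$ everywhere. For $U_n$, call it *regular* if

$$m(z)=\frac\gamma2\Big[1+\Big(\frac{2-z}3\Big)_+^{d-1}\Big]+a_0+\sum_\tau\nu_\tau(\tau-z)_+^{d-1},\qquad a_0,\nu_\tau\ge0,\tag{4}$$

where $\tau$ runs over the multiples of $\gamma$ in $[-1,\,2+6dT]$.

A nonincreasing sequence $(\tilde c_j)_{|j|\le T}$ of integer multiples of $2^{-4\ell}$ is *admissible* if some strictly increasing $v\in U$ satisfies

$$v'(z_j)\le\tilde c_j\le(1+\gamma)v'(z_j)\quad\text{for all }j.\tag{5}$$

The next lemma is the main step.

**Lemma 3.** *There are an absolute constant $C$, an integer $B=O(\Phi)$, and a decoder that maps each string in $\{0,1\}^B$ to an admissible sequence in time polynomial in $T$, with the following property. If $m$ is regular and $c_j=m(z_j)$, then some output $\tilde c$ satisfies*

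$$\sum_{j\ge i}(\tilde c_j-q)_++\sum_{j<i}(q-\tilde c_j)_+\le Cq\tag{6}$$

*for every $i>-T$ and every $q\in[c_i,c_{i-1}]$ with $q\le L$.*

*Proof.* The string will describe tests that $c$ passes. The decoder finds any $v\in U$ whose values $\tilde c_j=v'(z_j)$ pass them, and rounds these values at the end. If the string is malformed or its tests are infeasible, the decoder returns $\tilde c\equiv1$.

*Step 1: Reduction to blocks.* Let $j_0$ be the first index with $c_{j_0}\le L$. If there is none, (6) is vacuous. We will choose *breakpoints* in $[j_0,T]$, including both ends. A *block* is the interval $[\alpha,\beta]$ between consecutive breakpoints, and $\lambda=\beta-\alpha$ is its length. The tests will ensure:

(a) $\tilde c_j\ge L$ for $j<j_0$, and $|\tilde c_j-c_j|\le2\gamma c_j$ at every breakpoint.

(b) In every block, if $\alpha<i\le\beta$ and $q\in[c_i,c_{i-1}]$, then
$$\sum_{i\le j<\beta}(\tilde c_j-q)_++\sum_{\alpha<j<i}(q-\tilde c_j)_+=O(q).$$

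These imply (6). Indeed, $q\le L$ forces $i\ge j_0$. If $i>j_0$, take the block with $\alpha<i\le\beta$. By (a) and monotonicity, $\tilde c_j-q\le2\gamma q$ for $j\ge\beta$, and $q-\tilde c_j\le2\gamma q$ for $j\le\alpha$. There are at most $2T+1$ such terms, and (b) covers the rest. If $i=j_0$, the first of these bounds holds for all $j\ge i$, and the second sum in (6) vanishes. Note that (b) is trivial when $\lambda=1$.

*Step 2: Blocks for $U_n$.* For $0\le k<d$, the function $m_k=(-1)^km^{(k)}$ is nonincreasing. On $[z_{j_0+1},1]$, formula (4) and the binomial theorem give
$$\tfrac12 3^{1-d}\gamma\le m_k(z)\le k!\,T^k\,m(z-\gamma)\le k!\,T^kL.$$
So the vector $(\lfloor\log_2m_k(z_j)\rfloor)_{k<d}$ changes $O(\ell)$ times over $j>j_0$. Take as breakpoints $j_0$, $T$, $j_0+1$ if $j_0<T$, and both ends of every step at which this vector changes.

The string lists the breakpoints and, for each, an interval of width at most $\gamma c_j$ containing $c_j$. In floating-point notation this takes $O(\ell\log T)$ bits. We require $\tilde c_j$ to lie in these intervals and to be at least $L$ for $j<j_0$. This gives (a).

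Now take a block with $\lambda\ge2$ and put $I=[z_\alpha,z_\beta]$. Each $m_k$ varies by a factor of at most 2 on $I$. Record the power of two $M$ such that $M\le m<2M$ on $I$. In (b) we then have $q\ge M$.

*Case $d=1$.* Here $m=c_j$ on $[z_j,z_{j+1})$. Apply Lemma 2 with $r=2$ and $\delta=1/\lambda$ to
$$f(y)=\frac1{2M\lambda\gamma}\int_{z_\alpha}^{z_\alpha+\lambda\gamma y}m .$$
With $O(\lambda^{1/2})$ bits, this gives every partial sum $\sum_{\alpha\le j<k}c_j$, $k\le\beta$, to within $2M$. Require the partial sums of $\tilde c$ to be within $2M$ of the same decoded values. Then the sum of $\tilde c_j-c_j$ over any run of consecutive indices in $[\alpha,\beta)$ is at most $8M$ in absolute value.

The positive terms of either sum in (b) form such a run. Also, $c_j\le q$ for $j\ge i$ and $c_j\ge q$ for $j<i$. Each sum is therefore at most $8M\le 8q$.

*Case $d\ge2$.* For $1\le k<d$,
$$\lambda\gamma\min_Im_k\le m_{k-1}(z_\alpha)-m_{k-1}(z_\beta)\le\min_Im_{k-1}.$$
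Record the power of two $D$ with $D\le\lambda\gamma\min_Im_1<2D$. Then $D\le c_\alpha-c_\beta\le M$, and $(\lambda\gamma)^k\max_Im_k\le4D$ for $1\le k<d$. So Lemma 2 applies, with $r=d$ and $\delta=\lambda^{-1/2}$, to
$$f(y)=\frac{m(z_\alpha+\lambda\gamma y)-c_\alpha}{4D}.$$
With $O(\lambda^{1/(2d)})$ bits, every $c_j$ in the block is thus located in an interval of width at most $2\gamma M+8D\lambda^{-1/2}$. Require $\tilde c_j$ to lie in it.

Within the block, $c_j-c_{j+1}\ge D/\lambda$. Number the terms of each sum in (b) by $k=0,1,\dots$, moving away from $i$ and from $i-1$, respectively. The $k$th term is at most
$$2\gamma M+\big(8D\lambda^{-1/2}-kD/\lambda\big)_+ .$$
The second summand is positive for at most $8\sqrt\lambda+1$ values of $k$. Since $\lambda\le2T$, each sum is at most $4M+72D\le76q$.

In both cases there are $O(\ell)$ blocks, of total length at most $2T$. By Hölder's inequality and $\ell=O(T^{9/10})$, the string has length
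$$O\big(\ell\log T+\ell\,(T/\ell)^{1/(2d)}\big)=O(\Phi).$$
All tests are linear in the coefficients of (4), and $m$ passes them. The decoder therefore finds $v'$ by linear programming.

*Step 3: Blocks for $U_D$.* Put $\psi_j=\log c_j$. For $j\ge j_0$, the steps $\psi_j-\psi_{j+1}$ are nonnegative and nonincreasing, and their sum is at most $\ell$. For each $a=2^k\gamma^2$, $k\ge0$, let the steps of size in $[a,2a)$ form a block, if there are any. Let the steps smaller than $\gamma^2$ form a final block. There are $O(\log T)$ blocks.

At each breakpoint, record an interval of width $\gamma$ containing $\psi_j$. With the breakpoints and the values of $a$, this takes $O(\log^2T)$ bits.

In the block with parameter $a$, put $\eta=\min\{1,\sqrt a\}\ge\gamma$. Apply Lemma 2, with $r=2$ and $\delta=\eta/(2a\lambda)$, to the linear interpolant of $(\psi_j-\psi_\alpha)/(2a\lambda)$, rescaled to the domain $[0,1]$. This locates every $\psi_j$ of the block in an interval of width at most $3\eta$, using $O(1+(a\lambda/\eta)^{1/2})$ bits.

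We have $\lambda\le\min\{2T,\ell/a\}$. For $a\le1$, it follows that
$$(a\lambda/\eta)^{1/2}\le\min\{4aT^2,\ \ell^2/a\}^{1/4}.$$
These bounds sum geometrically to $O((\ell T)^{1/4})$. The blocks with $a>1$ cost $O(\ell^{1/2}\log\ell)=O((\ell T)^{1/4})$ in total. The string therefore has length $O(\Phi)$.

By linear programming, the decoder finds a convex nonincreasing sequence $(\tilde\psi_j)_{j\ge j_0}$ with values in $[-\ell,\ell]$ and in all the recorded intervals. It extends this sequence to the left with steps $2\ell$ and to the right as a constant. It then interpolates linearly and sets $v'=e^{\tilde\psi}$. Thus $v\in U_D$, and (a) holds.

In the block with parameter $a$, the $k$th term of either sum in (b) is $O(\eta q)$, and it vanishes when $ka\ge3\eta$. Each sum is therefore $O(\eta q(1+\eta/a))=O(q)$. In the final block, $\psi$ varies by at most $2\gamma$, so (a) and monotonicity make every term $O(\gamma q)$. This proves (b).

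*Step 4: Rounding.* For both classes, $v'(z_j)\ge e^{-\ell}$ and $\gamma e^{-\ell}\ge2\cdot2^{-4\ell}$. So we can compute multiples of $2^{-4\ell}$ that satisfy (5), and running minima make them nonincreasing. Rounding cannot increase the second sum in (6). It replaces a term $y$ of the first sum by at most $(1+\gamma)y+\gamma q$. Hence (6) persists with a larger absolute constant. ∎

For an admissible $\tilde c$, let $\varphi$ be the increasing concave function on $[-1,1]$ with $\varphi(1)=0$ and slope $\tilde c_j$ on $[z_j,z_{j+1}]$.

**Lemma 4.** *There is an absolute integer constant $\kappa$ with the following property. If $w$ is efficient, with $q$ as in Definition 1, then some output of the decoder satisfies*

$$\varphi(z)-\varphi(R_s(w))\le q_s\,(z-R_s(w))+\tfrac12\kappa\gamma(q_s+1)\tag{7}$$

*for all states $s$ and all $z\in[-1,1]$.*

*Proof.* Let $m$ be the marginal utility that supports $w$. We first find a regular $\bar m$ with

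$$\frac{m(z+3\gamma)}{1+\gamma}\le\bar m(z)\le m(z+2\gamma)+\gamma\qquad(-1\le z\le1).\tag{8}$$

For $U_D$, take $\bar m(z)=m(z+2\gamma)+\gamma$, recalling that sums of log-convex functions are log-convex.

For $U_n$, modify (2) as follows. Move each $\tau\le2+6dT$ to the multiple of $\gamma$ in $(\tau-3\gamma,\tau-2\gamma]$, and discard it if it lands below $-1$. For larger $\tau$, replace $(\tau-z)_+^{d-1}$ by the constant $(\tau-2)^{d-1}$. This respects (8), since then $((\tau+1)/(\tau-2))^{d-1}\le1+\gamma$. Finally, add the first term of (4), which lies in $[0,\gamma]$ on $[-1,1]$.

Apply Lemma 3 to $c_j=\bar m(z_j)$. Fix $s$, write $r=R_s(w)$, and let $z_k$ be the largest grid point not exceeding $r$. We have $m\ge q_s$ to the left of $r$ and $m\le q_s$ to its right. So (8) gives $c_k\le q_s+\gamma$ and $c_{k-4}\ge q_s/(1+\gamma)$. Hence there are $q'\in[q_s/(1+\gamma),\,q_s+\gamma]$ and $i\in\{k-3,\dots,k\}$ with $c_i\le q'\le c_{i-1}$.

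Since $p_sq_s\le1$, we have $q'\le q_s+1\le L$. By (6),
$$\varphi(z)-\varphi(z_i)-q'(z-z_i)=\int_{z_i}^z(\varphi'-q')\le C\gamma q'.$$
Now use $\varphi(z_i)\le\varphi(r)$, $0\le r-z_i\le4\gamma$, $|q'-q_s|\le\gamma(q_s+1)$, and $|z-r|\le2$. This gives (7) for any integer $\kappa\ge2(C+6)$. ∎

We can now state the constraints. They keep the pricing kernel $q$ and the multipliers $\mu$ of Longarela's system. His complementarity and ranking conditions are replaced by a bound on a duality gap:

$$Aw\le b,\qquad A^T\mu=\sum_sp_sq_sx_s,\qquad\sum_sp_sq_s=1,\qquad\mu,q\ge0,\tag{9}$$

$$g_s\ge\varphi(z_j)-q_sz_j\qquad\text{for all }s\text{ and }j,\tag{10}$$

$$h_s\le\varphi(z_j)+\tilde c_j\,(x_s^Tw-z_j)\qquad\text{for all }s\text{ and }j<T,\tag{11}$$

$$b^T\mu+\sum_sp_s(g_s-h_s)\le\kappa\gamma.\tag{12}$$

For fixed $\tilde c$, they are linear in $(w,q,\mu,g,h)$.

**Lemma 5.** *Suppose $\kappa\gamma\le1$. Every efficient $w$ extends to a solution of (9)–(12) for some output of the decoder. Conversely, for any admissible $\tilde c$, the portfolio in any solution is $(\kappa+4)\gamma$-efficient.*

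*Proof.* Let $w$ be efficient, and take $q$ and $\tilde c$ from Lemma 4. Linear programming duality gives $\mu$ satisfying (9) with $b^T\mu=\mathbb E[qR(w)]$. Put $h_s=\varphi(R_s(w))$ and $g_s=\max_j\{\varphi(z_j)-q_sz_j\}$. Averaging (7) over the states gives (12).

Conversely, take a solution and any $w'\in W$. By (9), $\mathbb E[qR(w')]\le b^T\mu$. By (10), $\varphi(z)\le g_s+q_sz$ on $[-1,1]$. By (11), $h_s\le\varphi(R_s(w))$. Therefore

$$\mathbb E\,\varphi(R(w')-\kappa\gamma)\le\mathbb E[g]+b^T\mu-\kappa\gamma\le\mathbb E[h]\le\mathbb E\,\varphi(R(w)).\tag{13}$$

Take $v$ as in (5), with $v(1)=0$. Almost everywhere on $[-1,1]$, $v'(z)\le\varphi'(z)\le(1+\gamma)v'(z-\gamma)$. Integrating from $z$ to 1 gives
$$(1+\gamma)v(z-\gamma)\le\varphi(z)\le v(z).$$
For $y=z-\gamma$, concavity gives $(1+\gamma)v(y)\ge v(y-\gamma(1-y))\ge v(y-3\gamma)$. Thus $v(z-4\gamma)\le\varphi(z)\le v(z)$, and (13) proves the claim. ∎

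**Theorem 6.** *Assume (3). Every market as above has an $\varepsilon$-formulation with linear constraints whose only integer variables are $O(\Phi)$ binary variables. For rational data, it can be constructed in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Take $T=\lceil(\kappa+4)/\varepsilon\rceil$, and let the binary variables be the $B$ input bits of the decoder. Since the decoder runs in polynomial time, we can construct in polynomial time a circuit of AND and NOT gates that computes the binary digits of all the $\tilde c_j$.

If $y\in\{0,1\}$ and $y'\in[0,1]$, the constraints
$$P\ge0,\qquad P\le y,\qquad P\le y',\qquad P\ge y+y'-1$$
force the real variable $P$ to equal $yy'$. Use them for each AND gate, and use $1-y$ for each NOT gate. Once the inputs are binary, every gate takes its correct value.

The quantities $\tilde c_j$ and $\varphi(z_j)=-\gamma\sum_{j\le k<T}\tilde c_k$ are linear in the output digits. The only nonlinear terms left in (9)–(12) are products of a digit and a return $x_s^Tw\in[0,1]$. The same four constraints represent these exactly. Lemma 5 completes the proof. ∎

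Only a lower bound on the probabilities was used. Samples with fewer than $1/\varepsilon$ observations are therefore covered by taking $S=\lceil1/\varepsilon\rceil$.

## 3. Computational Issues

### 3.1. Bounding the Number of Integer Variables from Below

We build a market in which an investor makes $K$ nearly independent decisions, at $K$ different wealth levels. Take integers $H\ge2$ and $\rho\ge1$ and an even integer $K\ge2$. Put
$$\Delta=\frac1{4K},\qquad\zeta_j=\frac14+j\Delta\quad(1\le j\le K),\qquad m_*(z)=(1+z)^{-\rho}.$$
Let $G=\rho^{d-1}\Delta^d$ for $U_n$ and $G=\Delta^2$ for $U_D$. Assume $\rho G\le1$. Then $G\le\Delta$, and for $U_n$ also $\rho\Delta\le1$. Set
$$t=c_0G/H,$$
where $c_0\le1/8$ is a small positive rational depending only on $U$.

**Lemma 7.** *If $c_0$ is small enough, then for any numbers $\xi_j$ with $|\xi_j|\le2Ht$ there is $u\in U$ such that $u'(z)=m_*(z-\xi_j)$ whenever $|z-\zeta_j|\le\Delta/4$.*

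*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. For $z\ge0$ put
$$\xi(z)=\sum_j\xi_j\,\chi\Big(\frac{z-\zeta_j}\Delta\Big),\qquad m(z)=m_*(z-\xi(z)).$$
The summands have disjoint supports, so $\xi^{(k)}=O(c_0G\Delta^{-k})$. In particular, $|\xi'|\le\frac12$ for small $c_0$. Off these supports, $m=m_*$. On them, $z-\xi(z)\in[0,1]$, and on $[0,1]$ we have $(-1)^km_*^{(k)}\asymp\rho^km_*$.

Consider $U_n$ and $1\le k\le d$. By the chain rule, $m^{(k)}$ equals $m_*^{(k)}(z-\xi)\,(1-\xi')^k$ plus a bounded number of other terms. Each of these is $m_*^{(i)}(z-\xi)$, with $1\le i<k$, times a product of $i$ derivatives of $z-\xi$. Their orders sum to $k$, so at least one order exceeds 1. Such a term is therefore
$$O\big(c_0(G/\Delta)\,\rho^i\Delta^{i-k}\,m\big)=O\big(c_0(\rho\Delta)^{d-1+i-k}\rho^km\big)=O(c_0\rho^km).$$
For small $c_0$ the first term dominates, so $(-1)^km^{(k)}\ge0$ on $[0,\infty)$. Since $m=m_*$ for large $z$, integration by parts gives (2) on $[0,\infty)$, with $a_0=0$ and $d\nu=(-1)^dm^{(d)}(\tau)\,d\tau/(d-1)!$ on $\tau\ge0$. The same formula extends $m$ to $\mathbb R$.

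For $U_D$, write $\psi_*=\log m_*$. On the supports,
$$(\log m)''=\psi_*''(z-\xi)(1-\xi')^2-\psi_*'(z-\xi)\,\xi''\ge\rho/16-O(c_0\rho)\ge0 .$$
Thus $\log m$ is convex and decreasing on $[0,\infty)$. Extend it to the left along its tangent at 0. ∎

The market has equally likely states. For each $j$ there are two groups, each of $k_j=\lceil H/m_*(\zeta_j)\rceil$ states. In total there are at most $4HK(3/2)^\rho$ states. Define
$$\pi_j=\frac{k_jm_*(\zeta_j)}H,\qquad\theta_j=\frac{m_*(\zeta_j-t)}{m_*(\zeta_j)}-1 .$$
Since $m_*(\zeta_j)\le1$ and $\rho t\le1/(8H)$,

$$1\le\pi_j\le1+\frac1H,\qquad\frac{\rho t}2\le\theta_j\le\frac1{2H}.\tag{14}$$

A portfolio returns $\zeta_j+t\alpha_j$ on the first group of pair $j$ and $\zeta_j+t\beta_j$ on the second, where

$$\alpha_j\ge0,\qquad\beta_j\ge-2H,\qquad\sum_j\pi_j\big[(1+\theta_j)\alpha_j+\beta_j\big]=0.\tag{15}$$

These conditions define a simplex. Taking its $2K$ vertices as the assets, they describe the fully invested portfolios without short sales. We have $|\alpha_j|,|\beta_j|\le4HK$ and $4HKt\le1/8$, so all returns lie in $[0,1]$.

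Write $\sigma_j=\alpha_j+\beta_j$, and let $\bar\sigma$ be the average of the $\sigma_j$. Call $y=(\sigma_j-\bar\sigma)_j$ the *pattern* of the portfolio. Put
$$Y=\Big\{y\in[-H,H]^K:\sum_jy_j=0\Big\},\qquad X_j=\Big(\alpha_j-\tfrac12(\sigma_j)_+\Big)_+ .$$
By (14), $|\sum_j\pi_jy_j|\le K$ for $y\in Y$.

**Lemma 8.** *Let $W$ be the simplex (15), possibly restricted by linear constraints on the pattern.*

*(i) Every $y\in Y$ that satisfies those constraints is the pattern of an efficient portfolio with $-2\le\bar\sigma\le1$ and $\alpha_j=\frac12(\sigma_j-1)_+$ for all $j$.*

*(ii) If $\varepsilon\le\rho t^2/12$, every $\varepsilon$-efficient portfolio has $\sum_jX_j\le K$.*

*Proof.* (i) For $\bar\sigma\in[-2,1]$, define $\sigma_j=y_j+\bar\sigma$, $\alpha_j=\frac12(\sigma_j-1)_+$, and $\beta_j=\sigma_j-\alpha_j$. Then $0\le\alpha_j\le H$ and $|\beta_j|\le2H$. The sum in (15) equals
$$\sum_j\pi_jy_j+\bar\sigma\sum_j\pi_j+\sum_j\pi_j\theta_j\alpha_j .$$
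The last term lies in $[0,K]$. So the sum is nonpositive at $\bar\sigma=-2$ and nonnegative at $\bar\sigma=1$. Choose $\bar\sigma$ where it vanishes.

Apply Lemma 7 with $\xi_j=t\beta_j$. Marginal utility is $m_*(\zeta_j)$ on the second group and $m_*(\zeta_j+t(\alpha_j-\beta_j))$ on the first. If $\sigma_j\ge1$, the latter equals $(1+\theta_j)m_*(\zeta_j)$. Otherwise it is smaller, and $\alpha_j$ is at its lower bound 0. Hence every feasible $(\alpha',\beta')$, with returns $R'$, satisfies
$$\sum_su'(R_s)(R'_s-R_s)\le tH\sum_j\pi_j\big[(1+\theta_j)(\alpha_j'-\alpha_j)+\beta_j'-\beta_j\big]=0 .$$
After rescaling $u$, this is the condition in Definition 1.

(ii) Replace $(\alpha_j,\beta_j)$ by $(\alpha_j-X_j,\beta_j+X_j)$. We have $\alpha_j-X_j\ge0$, and when $X_j>0$,
$$\beta_j<\beta_j+X_j\le\alpha_j-X_j<\alpha_j .$$
The two groups are equally likely, so no concave utility loses from this change. Now add to all $2K$ coordinates the amount
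$$\delta=\frac{\sum_j\pi_j\theta_jX_j}{\sum_j\pi_j(2+\theta_j)}\ge\frac{\rho t}{12K}\sum_jX_j .$$
The resulting portfolio satisfies (15) and has the original pattern, so it is feasible. If $t\delta>\varepsilon$, every strictly increasing concave utility strictly prefers it, even after the fee. Thus $\varepsilon$-efficiency implies $t\delta\le\varepsilon$, which gives $\sum_jX_j\le K$. ∎

**Theorem 9.** *Assume (3). There is a market with at most $S$ equally likely states, $O(\Phi)$ assets, and the simplex as its portfolio set, in which every $\varepsilon$-formulation has $\Omega(\Phi)$ integer variables. This holds with arbitrary convex constraints, any number of real variables, and unbounded integer variables.*

*Proof.* Take $H=22$ and $\rho=\lfloor\frac14\log S\rfloor$. Let $K$ be the largest even integer for which $\rho t^2\ge12\varepsilon$. We have $\rho t^2\asymp\rho^{2d-1}K^{-2d}$ for $U_n$ and $\rho t^2\asymp\rho K^{-4}$ for $U_D$. Hence $K\asymp\Phi$ and $\rho t^2\asymp\varepsilon$.

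By (3), $\rho G=O(\sqrt{\rho\varepsilon})=O(\varepsilon^{1/20})$, so $\rho G\le1$ when $\varepsilon_0$ is small. Also, $K=O(\sqrt{S\log S})$ and $(3/2)^\rho\le S^{1/8}$, so there are at most $S$ states.

By the Gilbert–Varshamov bound, there are at least $e^{K/16}$ vectors $\omega\in\{-1,1\}^{K/2}$ any two of which differ in at least $K/8$ places. For each, Lemma 8(i) gives an efficient portfolio with pattern $H(\omega,-\omega)$.

Two of these patterns differ in at least $K/4$ coordinates. In each such coordinate, the midpoint of the two portfolios has $\sigma_j\le1$ and $\alpha_j\ge(H-3)/4$, so $X_j\ge17/4$. Thus $\sum_jX_j>K$, and by Lemma 8(ii) the midpoint is not $\varepsilon$-efficient.

Now take an $\varepsilon$-formulation with $k$ integer variables, and extend each of these efficient portfolios to a solution. If the integer parts of two solutions agreed modulo 2, their midpoint would be a solution, which is impossible. Hence $2^k\ge e^{K/16}$. ∎

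### 3.2. Optimizing over the Frontier

The purpose of a formulation is to let an objective select a portfolio. The *frontier problem* takes rational market data, a rational linear objective, and $S$ and a rational $\varepsilon$ satisfying (3). It asks for an $\varepsilon$-efficient portfolio whose objective value is at least that of every efficient portfolio.

We use the Gap Exponential Time Hypothesis (Gap-ETH; Dinur 2016, Manurangsi and Raghavendra 2017) in the following form. For some $\delta>0$, no algorithm running in time $2^{o(k)}$ distinguishes satisfiable 3-CNF formulas with $k$ clauses from those in which every assignment violates at least $\delta k$ clauses.

The standard reductions to maximum cut have linear size and preserve a constant gap (Papadimitriou and Yannakakis 1991). Hence, for some $\delta_0>0$, estimating the maximum cut of a multigraph with $k$ edges to within $\delta_0k$ is NP-hard by the PCP theorem (Arora et al. 1998). Under Gap-ETH, and for $\delta_0$ small enough, it is impossible in time $2^{o(k)}$.

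**Theorem 10.** *Fix $U$, and let "poly" denote a polynomial in the input length and $1/\varepsilon$. The frontier problem over a general polytope $W$ can be solved in time $2^{O(\Phi)}\,\mathrm{poly}$. Even for equally likely states, it cannot be solved in time $\mathrm{poly}$ unless $\mathrm P=\mathrm{NP}$, nor in time $2^{o(\Phi)}\,\mathrm{poly}$ unless Gap-ETH fails.*

*Proof.* For each of the $2^B$ strings, run the decoder and maximize the objective subject to (9)–(12). Return the best portfolio found. By Lemma 5, this solves the problem.

For the lower bounds, take a multigraph with $k$ edges and maximum cut $\Gamma$. We may assume it is connected, since identifying one vertex from each component leaves $\Gamma$ unchanged. Let $K=2k$, and index the pairs of groups by the two orientations $(i,i')$ of each edge.

Fix an integer $H\ge\max\{2,6/\delta_0\}$. Put $\rho=\lceil\log K\rceil$ and $\varepsilon=\rho t^2/12$, and let $S$ be the larger of $\lceil1/\varepsilon\rceil$ and the number of states. For large $K$ we have $\rho G\le1$, $\log S\asymp\log K$, condition (3), and $\Phi\asymp K$. The data are rational, and both their length and $1/\varepsilon$ are polynomial in $K$.

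Restrict the pattern by requiring that
$$y_{(i,i')}=H(v_i-v_{i'})\quad\text{for some vertex values }v_i\in[0,1].$$
All such patterns lie in $Y$. Summing along a spanning tree expresses every difference $v_i-v_{i'}$ linearly in $y$. The restriction therefore amounts to one linear equation per oriented edge and the bounds $|v_i-v_{i'}|\le1$ for all pairs of vertices. Take the objective $\sum_j\alpha_j$, which is linear in the weights.

Let $v$ be the indicator of a maximum cut. Exactly $\Gamma$ coordinates of $y$ then equal $H$. Lemma 8(i) gives an efficient portfolio with
$$\sum_j\alpha_j\ge\tfrac12(H-3)\Gamma\ge\tfrac12H\Gamma-K .$$

Conversely, (15) implies $\sum_j\pi_j\sigma_j\le0$, so every feasible portfolio has $\bar\sigma\le1$. By Lemma 8(ii), every $\varepsilon$-efficient portfolio satisfies
$$\sum_j\alpha_j\le K+\frac12\sum_j(\sigma_j)_+\le\frac{3K}2+\frac H2\sum_{\text{edges}}|v_i-v_{i'}|\le\frac{3K}2+\frac{H\Gamma}2 .$$
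The last step holds because a convex function on a cube attains its maximum at a vertex.

The objective value of any solution to the frontier problem, multiplied by $2/H$, is therefore within $3K/H\le\delta_0k$ of $\Gamma$. Since $\Phi\asymp k$, both lower bounds follow. ∎

## 4. Conclusions

Once an arbitrarily small fee is tolerated, the nonlinearity of higher-order and DARA efficiency is no obstacle to a mixed-integer linear description of the entire frontier. In the range (3), the quantity $\Phi$ in (1) gives the worst-case order of the number of integer variables. Under Gap-ETH, it also gives the order of the exponent in the running time. It does not involve the number of assets, and it grows more slowly than $\log S$ as a function of $S$.

The guarantee concerns fees, so an $\varepsilon$-efficient portfolio need not have weights close to those of an efficient one. We have also not optimized the constants, and the circuit in Theorem 6 is large. A formulation suited to current solvers, perhaps with somewhat more binary variables, remains to be developed.

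## References

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45:501–555.

Arvanitis S, Hallam M, Post T, Topaloglou N (2019) Stochastic spanning. *J. Bus. Econom. Statist.* 37:573–585.

Birman MS, Solomjak MZ (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* 2:295–317.

Bronshtein EM (1976) ε-entropy of convex sets and functions. *Siberian Math. J.* 17:393–398.

Dentcheva D, Ruszczyński A (2006) Portfolio optimization with stochastic dominance constraints. *J. Banking Finance* 30:433–451.

Dinur I (2016) Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128.

Dybvig PH (1988) Distributional analysis of portfolio choice. *J. Bus.* 61:369–393.

Dybvig PH, Ross SA (1982) Portfolio efficient sets. *Econometrica* 50:1525–1546.

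Fang Y, Post T (2017) Higher-degree stochastic dominance optimality and efficiency. *Eur. J. Oper. Res.* 261:984–993.

Gao F (2008) Entropy estimate for $k$-monotone functions via small ball probability of integrated Brownian motions. *Electron. Comm. Probab.* 13:121–130.

Kuosmanen T (2004) Efficient diversification according to stochastic dominance criteria. *Management Sci.* 50:1390–1406.

Levy H (1992) Stochastic dominance and expected utility: Survey and analysis. *Management Sci.* 38:555–593.

Longarela IR (2016) A characterization of the SSD-efficient frontier of portfolio weights by means of a set of mixed-integer linear constraints. *Management Sci.* 62:3549–3554.

Loridan P (1984) ε-solutions in vector minimization problems. *J. Optim. Theory Appl.* 43:265–276.

Lubin M, Vielma JP, Zadik I (2022) Mixed-integer convex representability. *Math. Oper. Res.* 47:720–749.

Manurangsi P, Raghavendra P (2017) A birthday repetition theorem and complexity of approximating dense CSPs. *Proc. 44th ICALP*, Article 78.

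Papadimitriou CH, Yannakakis M (1991) Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43:425–440.

Post T (2003) Empirical tests for stochastic dominance efficiency. *J. Finance* 58:1905–1931.

Post T, Kopa M (2013) General linear formulations of stochastic dominance criteria. *Eur. J. Oper. Res.* 230:321–332.

Post T, Fang Y, Kopa M (2015) Linear tests for decreasing absolute risk aversion stochastic dominance. *Management Sci.* 61:1615–1629.

Valiant LG (1982) Reducibility by algebraic projections. *Enseign. Math.* 28:253–268.

Williamson RE (1956) Multiply monotone functions and their Laplace transforms. *Duke Math. J.* 23:189–207.
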